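# A sharp recursion threshold for multilevel proximal trust-region methods and the optimality of averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilevel optimization method must decide at every iteration whether a visit to the coarse level is worthwhile. For smooth problems one checks that the restricted gradient retains a fraction $\kappa$ of the gradient norm, and any $\kappa>0$ will do. Baraldi, Hintermüller and Wang proposed the same check, applied to the proximal gradient step, for nonsmooth composite problems. We determine exactly when it is valid. For separable convex nonsmooth terms, the check guarantees coarse progress if and only if $\kappa>\sqrt{1-\chi^{-2}}$, where $\chi$ is the Dikin–Stewart–Todd condition number of the restriction. Above this threshold, one fine proximal evaluation per iteration yields coarse Cauchy points and global convergence. At or below it, the method can stall on an $\ell^1$-regularized quadratic. Our main result is the sharp inequality $\chi^2\ge q$, where $q$ is the size of the largest set of variables that the restriction couples. The irreducible equality cases are series-parallel. Hence a mesh-independent $\kappa$ exists only for restrictions that split into bounded aggregates, and plain averaging has the best possible threshold.

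## 1. Introduction

We study the choice between a fine and a coarse step in multilevel methods for the problem

$$\text{minimize } F(x):=f(x)+\phi(x)\quad\text{over }x\in\mathbb R^n,\tag{1}$$

with $f$ smooth and $\phi$ convex. Our main interest is in separable $\phi$, which covers $\ell^1$-penalties, bound constraints and their sums, as they occur in sparse optimal control.

Let $R\in\mathbb R^{m\times n}$ be a restriction with orthonormal rows. For $\phi=0$, the recursive trust-region method of Gratton, Sartenaer and Toint [14] may enter the coarse level when $\|R\nabla f(x)\|\ge\kappa\|\nabla f(x)\|$. This works for every $\kappa>0$, because $R\nabla f(x)$ is the gradient of the coarse model. Nonsmooth multilevel methods have obtained a comparable link between levels by smoothing [17, 22], by adapting the restriction to the kinks of $\phi$ [1], or by a nonsmooth coherence condition [15].

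Baraldi, Hintermüller and Wang [2], building on the proximal trust-region method of Baraldi and Kouri [3], keep both $\phi$ and $R$. At an iterate $x$ they use the coarse term $\phi_c(y):=\phi(x+R^\top(y-Rx))$. They recurse when the coarse proximal gradient step is long compared with the fine step $s$. To check this without coarse work, they use the relation

$$\operatorname{Prox}_{t\phi_c}(Rz)=R\operatorname{Prox}_{t\phi}(z),\tag{2}$$

stated in [2, Remark 1], which turns the comparison into $\|Rs\|\ge\kappa\|s\|$.

Relation (2) does not hold in general. The composition rule invoked for it [4, Theorem 6.15] would require $R^\top R$, rather than $RR^\top$, to be a multiple of the identity. The resulting test is nevertheless attractive, since $s$ is computed anyway. We therefore ask: *for which $R$ and $\kappa$ does this one fine step certify that the coarse level can make progress, and which restrictions allow the smallest $\kappa$?*

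Two quantities enter the answer. The first is $\chi:=\max_B\|R_B^{-1}\|$, taken over the nonsingular $m\times m$ submatrices of $R$. The second is the size $q$ of the largest *aggregate*, that is, of the largest irreducible diagonal block of $R^\top R$ after permuting the variables. We obtain three results.

1. We find the sharp error bound in (2) for separable $\phi$. It shows that the test is reliable exactly when $\kappa>\kappa_*:=\sqrt{1-\chi^{-2}}$. For group sparsity, no $\kappa<1$ is reliable outside trivial cases.
2. We prove $\chi^2\ge q$ and determine the equality cases for irreducible $R$. Thus reliability forces $q<1/(1-\kappa^2)$. Averaging attains the bound, while linear interpolation needs $\kappa>\sqrt{1-1/n}$.
3. For $\kappa>\kappa_*$ we construct a coarse Cauchy direction from $s$ alone and prove an $O(\epsilon^{-2})$ iteration bound. For $\kappa<\kappa_*$ the method can fail from an open set of starting points.

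The number $\chi$, usually written $\bar\chi$, goes back to Dikin [9], Stewart [24] and Todd [25]. It governs the linear programming algorithms of [8, 26]; see the survey [10]. The first result combines this classical theory with an exchange argument of the kind used by Hochbaum and Shanthikumar [16].

The second result is the main one, and it appears to be new as a statement about matrices: *every irreducible real matrix with orthonormal rows and $n$ columns has a nonsingular maximal square submatrix whose least singular value is at most $1/\sqrt n$.* The best bound in terms of $q$ that we can extract from earlier work is $\chi^2\ge\sqrt{2q}$ for $q\ge2$. It follows from the theorem of Lemos and Oxley [18] on the size of a connected matroid, because $\chi^2$ dominates the size of every circuit and cocircuit.

The closest work is that of Nesterenko [19]. He constructed weighted series-parallel examples in which all nonsingular maximal submatrices have least singular value $1/\sqrt n$. His motivation was the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [12] that the *best* submatrix has least singular value at least $1/\sqrt n$, proved for $m=2$ in [23]. We bound the *worst* nonsingular submatrix in the opposite direction, for all $m$ and $n$, and show that only series-parallel examples are extremal. We neither use nor settle that conjecture.

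Section 2 fixes the setting, and Section 3 derives the threshold. Section 4 proves $\chi^2\ge q$. Section 5 treats convergence, and Section 6 evaluates the threshold for common restrictions. The equality cases are proved in Appendix A.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbf e_j$ is a coordinate vector. For an index set $B$, we write $z_B$ for the subvector and $R_B$ for the column submatrix.

## 2. Preliminaries

We first state the test precisely and then recall the linear algebra behind $\chi$.

### 2.1. Coarse model and recursion test

**Assumption 2.1.**

1. The function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient.
2. The function $\phi$ is proper, closed and convex, and $F$ is bounded below.
3. We have $1\le m<n$ and $RR^\top=I$.

We call $\phi$ *separable* if $\phi(x)=\sum_j\phi_j(x_j)$. Let $V:=\operatorname{range}R^\top$ be the coarse space and $\Pi:=R^\top R$ its orthogonal projector. Fix $t>0$. At $x\in\operatorname{dom}\phi$, put

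$$\psi(u):=t\big(\langle\nabla f(x),u\rangle+\phi(x+u)-\phi(x)\big),\qquad \Psi(u):=\psi(u)+\tfrac12\|u\|^2 .$$

The fine step and the prolonged coarse step are

$$\begin{aligned}
s&:=\operatorname*{argmin}_{u\in\mathbb R^n}\Psi(u)=\operatorname{Prox}_{t\phi}(x-t\nabla f(x))-x,\\
s^c&:=\operatorname*{argmin}_{u\in V}\Psi(u)=R^\top\big(\operatorname{Prox}_{t\phi_c}(Rx-tR\nabla f(x))-Rx\big).
\end{aligned}$$

The stationarity measures are $h:=\|s\|/t$ and $h^c:=\|s^c\|/t$. In this notation, (2) asserts that $s^c=\Pi s$.

Given $\kappa\in(0,1)$ and a tolerance $\epsilon_c>0$, the test displayed after equation (19) in [2] is

$$\|Rs\|\ge\max\{\kappa\|s\|,\ t\epsilon_c\}.\tag{3}$$

Our negative results concern (3). They do not concern the version of the test in which $h^c$ is computed exactly.

**Definition 2.2.** The pair $(R,\kappa)$ is *reliable* if (3) implies $h^c>0$ for every problem with separable $\phi$ and every $x\in\operatorname{dom}\phi$.

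### 2.2. Bases, aggregates and scaled projections

A *basis* is a set $B$ of $m$ indices for which $R_B$ is invertible. We denote its complement by $N$. Its *tableau* $A^B:=R_N^\top R_B^{-\top}$ describes both $V$ and $V^\perp$:

$$z\in V\iff z_N=A^Bz_B,\qquad w\in V^\perp\iff w_B=-(A^B)^\top w_N.\tag{4}$$

Let $P_Bu:=R^\top R_B^{-\top}u_B$ be the vector of $V$ that agrees with $u$ on $B$. Then $\|P_B\|=\|R_B^{-1}\|$, and we define

$$\chi:=\max_B\|P_B\|,\qquad\tau:=\sqrt{\chi^2-1},\qquad\kappa_*:=\tau/\chi.\tag{5}$$

Thus $\chi=\chi(V)$ is the least constant with $\|z\|\le\chi\|z_B\|$ for all $z\in V$ and all bases $B$.

The *exchange graph* of $B$ joins $j\in N$ to $b\in B$ when $A^B_{jb}\ne0$. This happens exactly when $(B\setminus\{b\})\cup\{j\}$ is a basis, and we call that basis a *neighbor* of $B$.

The *aggregates* are the components of the graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $\Pi_{ij}\ne0$. The space $V$ is the direct sum of its parts supported on the aggregates. We call $V$ *irreducible* if there is only one aggregate.

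**Lemma 2.3.** *For every basis, the components of the exchange graph are the aggregates.*

*Proof.* Let $E_S$ be the coordinate projector onto an index set $S$. Then $S$ is a union of aggregates if and only if $E_S$ commutes with $\Pi$, that is, $E_SV\subset V$. By (4), this holds if no edge of the exchange graph leaves $S$.

Conversely, let $E_SV\subset V$ and $b\in B$. A vector of $V$ is determined by its entries on $B$. Hence $E_SP_B\mathbf e_b$ equals $P_B\mathbf e_b$ if $b\in S$, and it vanishes otherwise. The support of $P_B\mathbf e_b$ consists of $b$ and the vertices adjacent to it, so no edge leaves $S$. ∎

The next lemma is classical; see [5, 9, 24, 25].

**Lemma 2.4.** *For a positive diagonal matrix $D$, let $P_D:=R^\top(RDR^\top)^{-1}RD$. Then $\|P_Dy\|\le\tau\|y\|$ for all $y\in V^\perp$. Moreover, $\|P_By\|=\tau$ for some basis $B$ and some unit vector $y\in V^\perp$.*

*Proof.* Write $P_B=\Pi+E$ with $E:=P_B(I-\Pi)$. The range of $E$ lies in $V$, and $P_BP_B^\top=\Pi+EE^\top$. Hence $\|E\|^2=\|P_B\|^2-1$. This proves the second claim, and also the first with $P_B$ in place of $P_D$. By Cramer's rule and the Cauchy–Binet formula, $P_D$ is a convex combination of the $P_B$, with weights proportional to $\det(R_B)^2\prod_{b\in B}D_{bb}$. ∎

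## 3. The recursion threshold

We say that $z$ *conforms* to $p$ if $z_jp_j>0$ whenever $z_j\ne0$. The following lemma is a form of the separation result of Stewart [24] and O'Leary [20].

**Lemma 3.1.** *If no nonzero vector of $V$ conforms to $p$, then $\|\Pi p\|\le\tau\|(I-\Pi)p\|$.*

*Proof.* We may assume $p\ne0$. The convex hull $K$ of the vectors $\operatorname{sign}(p_j)\mathbf e_j$ with $p_j\neq0$ is compact and disjoint from $V$. Let $w\in V^\perp$ be the point of least norm in $(I-\Pi)K$. Then $\langle w,u\rangle\ge\|w\|^2>0$ for all $u\in K$. In particular, $w_jp_j>0$ whenever $p_j\ne0$.

For $\delta>0$, the vector $p^\delta:=p+\delta w$ has the same sign pattern as $w$. So $Dp^\delta=w$ for some positive diagonal $D$, and $P_Dp^\delta=0$. Since $P_D$ is the identity on $V$, this reads $\Pi p^\delta=-P_D(I-\Pi)p^\delta$. Apply Lemma 2.4 and let $\delta\to0$. ∎

This gives a valid substitute for (2).

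**Theorem 3.2.** *If $\phi$ is separable, then*

$$\|s^c-\Pi s\|\le\tau\,\|s-\Pi s\|.\tag{6}$$

*Consequently, (3) implies*

$$h^c\ge\mu h,\qquad \mu:=\kappa-\tau\sqrt{1-\kappa^2},\tag{7}$$

*and $\mu>0$ if and only if $\kappa>\kappa_*$.*

*Proof.* Suppose that a nonzero $z\in V$ conforms to $s-s^c$. For small $\delta>0$ and every $j$ with $z_j\ne0$, the numbers $s_j^c+\delta z_j$ and $s_j-\delta z_j$ lie strictly between $s^c_j$ and $s_j$. Their sum is $s_j^c+s_j$. As $\Psi$ is a sum of strictly convex functions of one variable,

$$\Psi(s^c+\delta z)+\Psi(s-\delta z)<\Psi(s^c)+\Psi(s).$$

This contradicts the minimality of $s^c$ on $V$ and of $s$ on $\mathbb R^n$. Lemma 3.1 with $p=s-s^c$ now gives (6).

Under (3) we have $\|\Pi s\|\ge\kappa\|s\|$ and $\|s-\Pi s\|\le\sqrt{1-\kappa^2}\,\|s\|$. So (7) follows from the triangle inequality. Finally, $\mu>0$ is equivalent to $\kappa^2(1+\tau^2)>\tau^2$. ∎

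In terms of proximal mappings, (6) states that for every $z$,

$$\|\operatorname{Prox}_{t\phi_c}(Rz)-R\operatorname{Prox}_{t\phi}(z)\|\le\sqrt{\chi^2-1}\;\operatorname{dist}\big(\operatorname{Prox}_{t\phi}(z),\,x+V\big).$$

We next show that, for every $R$, the $\ell^1$-norm already realizes the worst case.

**Proposition 3.3.** *Let $B$ be a basis and $p\in\mathbb R^n$. There are $a,x\in\mathbb R^n$ and $\beta>0$ such that, for*

$$f=\tfrac1{2t}\|\cdot-a\|^2,\qquad\phi=\beta\|\cdot\|_1,\tag{8}$$

*the steps at $x$ are $s=p$ and $s^c=P_Bp$.*

*Proof.* Put $z:=P_Bp$. By (4), there is $w\in V^\perp$ with $w_N=z_N-p_N$. Choose $\beta$ with $t\beta>\|w_B\|_\infty$. Set $x_B=-p_B$ and $a_B=0$. For $j\in N$, take $x_j>|p_j|+|z_j|$ and $a_j=x_j+p_j+t\beta$.

Soft thresholding maps $x-t\nabla f(x)=a$ to $x+p$, so $s=p$. For this $f$ we have $\Psi(u)=t(F(x+u)-F(x))$. The point $x+z$ vanishes on $B$ and is positive on $N$. Therefore

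$$\partial\Psi(z)=[-t\beta,t\beta]^B\times\{z_N-p_N\}.$$

This set contains $w\in V^\perp$, so $z$ minimizes $\Psi$ on $V$. ∎

**Corollary 3.4.** *The pair $(R,\kappa)$ is reliable if and only if $\kappa>\kappa_*$. The constant in (6) is optimal for every $R$, and so is the constant in (7) when $\kappa\ge\kappa_*$.*

*Proof.* By Lemma 2.4, there are a basis $B$ and unit vectors $y\in V^\perp$ and $v\in V$ with $P_By=-\tau v$. For $\sigma\in(0,1)$ and $\lambda>0$, apply Proposition 3.3 to $p=\lambda(\sigma v+\sqrt{1-\sigma^2}\,y)$. We obtain

$$\|s\|=\lambda,\qquad\|Rs\|=\sigma\lambda,\qquad s^c=\lambda\big(\sigma-\tau\sqrt{1-\sigma^2}\big)v.$$

Equality holds in (6). If $\sigma\ge\kappa$ and $\lambda$ is large, then (3) holds. For $\kappa\ge\kappa_*$, the choice $\sigma=\kappa$ gives equality in (7). For $\kappa\le\kappa_*$, the choice $\sigma=\kappa_*$ gives $s^c=0$. Reliability for $\kappa>\kappa_*$ is Theorem 3.2. ∎

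*Remark 1.* The proof of (6) remains valid if $s$ minimizes $\Psi$ over any subspace containing $V$. It therefore covers tests between intermediate levels of a hierarchy, with $\chi$ taken for the composite restriction from the finest level. If the rows of $R$ have disjoint supports, then $\phi_c$ is again separable, and Theorem 3.2 applies level by level.

Separability cannot be weakened to separability over groups, even of size two.

**Proposition 3.5.** *Partition the indices into groups $J$. Suppose that for some group $J_0$ with $|J_0|\ge2$, the coordinate space $\mathbb R^{J_0}$ lies neither in $V$ nor in $V^\perp$. Then for every $\kappa<1$ there are $a$ and $\beta>0$ such that, for*

$$f=\tfrac1{2t}\|\cdot-a\|^2,\qquad \phi(x)=\beta\sum_J\|x_J\|,$$

*the test (3) holds at $x=0$ although $s^c=0$.*

*Proof.* Choose subspaces $Z_J\subset\mathbb R^J$, and let $\Pi_Z$ be the orthogonal projector onto their direct sum $Z$. For $w\in V^\perp$, put $p:=\Pi_Zw$, so that $\langle p_J,w_J\rangle=\|p_J\|^2$ for all $J$. Set $a_J=(1+t\beta/\|p_J\|)p_J$ if $p_J\ne0$, and $a_J=0$ otherwise. Then $s=p$ at $x=0$. For $p_J\ne0$,

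$$\|a_J-2w_J\|^2=(t\beta)^2-2t\beta\|p_J\|-3\|p_J\|^2+4\|w_J\|^2 .$$

So for large $\beta$ we have $\|a_J-2w_J\|\le t\beta$ in every group. This means $-2w\in\partial\Psi(0)$, and hence $s^c=0$.

Suppose the proposition fails for some $\kappa<1$. Since $w$ can be scaled, we then have $\|\Pi p\|\le\kappa\|p\|$ for all $Z$ and all $p\in\Pi_ZV^\perp$. The latter space is the row space of $(I-\Pi)\Pi_Z$. All nonzero singular values of this matrix are thus at least $\sqrt{1-\kappa^2}$. Its rank, and with it $\dim(V\cap Z)$, is therefore constant when the $Z_J$ move continuously.

Enlarge $S_0=\emptyset$ one index at a time to the complement $S_\ell$ of $J_0$. Define

$$K_i:=\{z_{J_0}: z\in V,\ \operatorname{supp}z\subset J_0\cup S_i\}.$$

For a unit vector $u\in\mathbb R^{J_0}$, take $Z=\mathbb Ru\oplus\mathbb R^{S_i}$. Then $\dim(V\cap Z)>\dim(V\cap\mathbb R^{S_i})$ exactly when $u\in K_i$. The unit sphere of $\mathbb R^{J_0}$ is connected, so $K_i$ is either $\{0\}$ or $\mathbb R^{J_0}$.

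The spaces $K_i$ increase by at most one dimension per step, so they all coincide. If $K_0=\mathbb R^{J_0}$, then $\mathbb R^{J_0}\subset V$. If $K_\ell=\{0\}$, then $\mathbb R^{J_0}\subset V^\perp$. Both cases were excluded. ∎

## 4. Restrictions with a small threshold

By Corollary 3.4, a small threshold means a small $\chi$. One might hope to keep $\chi$ bounded with carefully weighted, overlapping coarse basis functions. We show that this is impossible.

For positive weights $\theta_1,\dots,\theta_n$ and a basis $B$, consider the quadratic form

$$H_B(z):=\|z_B\|^2-\sum_{i=1}^n\theta_iz_i^2,\qquad z\in V.$$

Equal weights suffice for the main bound, and general weights are needed for its equality cases. The next lemma identifies $H_B$, at a locally worst basis, with the energy of an electrical network on the exchange graph. The positivity in part 1 makes $B$ a basis of the type introduced by Camion [7]. Identity (12) below is the trace argument behind Foster's theorem on effective resistances [11].

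**Lemma 4.1.** *Let $V$ be irreducible. Suppose that $H_B$ is positive semidefinite with a null vector $v\ne0$, and that $H_{B'}$ is positive semidefinite for every neighbor $B'$ of $B$. Then:*

1. *No entry of $v$ vanishes, and $A^B_{jb}v_jv_b>0$ on every edge of the exchange graph.*
2. *We have $\sum_i\theta_i\le1$.*
3. *If $\sum_i\theta_i=1$, then $H_{B'}$ is singular for every neighbor $B'$.*

*Proof.* Write $H=H_B$ and $A=A^B$. For an edge $(j,b)$ and the corresponding neighbor $B'$, we have $H_{B'}(z)=H(z)-z_b^2+z_j^2$. Since $H(z+\alpha v)=H(z)$, the inequality $H_{B'}(z+\alpha v)\ge0$ reads

$$H(z)\ge(z_b+\alpha v_b)^2-(z_j+\alpha v_j)^2\qquad\text{for all }z\in V,\ \alpha\in\mathbb R.\tag{9}$$

*Step 1: signs.* Taking $z=0$ gives $|v_j|\ge|v_b|$. Now suppose $v_j\ne0$, and take $z=P_B\mathbf e_b$. Then $z_b=1$, $z_j=A_{jb}$ and $H(z)\le1-\theta_b<1$. With $\alpha=-A_{jb}/v_j$, inequality (9) yields

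$$(1-A_{jb}v_b/v_j)^2<1.$$

Hence $A_{jb}v_b/v_j>0$. So $v$ vanishes either at both ends of an edge or at neither. The exchange graph is connected by Lemma 2.3, and part 1 follows.

*Step 2: the network.* Define conductances $c_{jb}:=\theta_jA_{jb}v_jv_b$, which are positive on the edges. They satisfy

$$\sum_{b\in B}c_{jb}=\theta_jv_j^2,\qquad\sum_{j\in N}c_{jb}=(1-\theta_b)v_b^2.\tag{10}$$

The first identity follows from $v_N=Av_B$. For the second, the bilinear form of $H$ vanishes on the pair $(v,P_B\mathbf e_b)$, which gives $(1-\theta_b)v_b=\sum_j\theta_jA_{jb}v_j$.

Let $\ell_{jb}(z):=z_b/v_b-z_j/v_j$. Expanding the squares and using (10) and $z_N=Az_B$, we obtain for $z\in V$

$$\sum_{j,b}c_{jb}\,\ell_{jb}(z)^2=\sum_{b\in B}(1-\theta_b)z_b^2+\sum_{j\in N}\theta_jz_j^2-2\sum_{j\in N}\theta_jz_j(Az_B)_j=H(z).\tag{11}$$

By connectivity, the null space of $H$ is exactly $\mathbb Rv$. So $H$ defines a Euclidean norm on the $(m-1)$-dimensional space $V/\mathbb Rv$, on which each $\ell_{jb}$ is a linear functional. Let $r_{jb}$ be its squared dual norm, that is, the least $r\ge0$ with $\ell_{jb}^2\le rH$. Summing (11) over an $H$-orthonormal basis of $V/\mathbb Rv$ gives

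$$\sum_{j,b}c_{jb}\,r_{jb}=m-1.\tag{12}$$

*Step 3: each exchange bounds one resistance.* For an edge, put $\delta_{jb}:=v_b^{-2}-v_j^{-2}$, which is nonnegative by Step 1. We claim that $r_{jb}\le\delta_{jb}$, and that equality makes $H_{B'}$ singular. With $\xi:=\alpha+z_j/v_j$, the right-hand side of (9) is

$$v_b^2\big(\xi+\ell_{jb}(z)\big)^2-v_j^2\xi^2 .$$

If $\delta_{jb}>0$, its maximum over $\xi$ is $\ell_{jb}(z)^2/\delta_{jb}$. Hence $r_{jb}\le\delta_{jb}$. In the case of equality, choose $z\notin\mathbb Rv$ with $\ell_{jb}(z)^2=r_{jb}H(z)$, and choose the maximizing $\alpha$. Then $z+\alpha v$ is a nonzero null vector of $H_{B'}$.

If $\delta_{jb}=0$, the expression is affine in $\xi$ with slope $2v_b^2\ell_{jb}(z)$. It is bounded above by (9), so $\ell_{jb}=0$ on $V$ and $r_{jb}=0$. In this case $H_{B'}(v)=0$. The claim is proved.

*Step 4: summation.* By (10) and (12),

$$0\le\sum_{\text{edges}}c_{jb}(\delta_{jb}-r_{jb})=\sum_{b\in B}(1-\theta_b)-\sum_{j\in N}\theta_j-(m-1)=1-\sum_{i=1}^n\theta_i.$$

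This is part 2. If the right-hand side vanishes, then $r_{jb}=\delta_{jb}$ on every edge, and Step 3 gives part 3. ∎

We can now prove our main result.

**Theorem 4.2.** *Every row-orthonormal restriction whose largest aggregate has $q$ elements satisfies*

$$\chi^2\ge q,\qquad\text{and hence}\qquad\kappa_*\ge\sqrt{1-1/q}.$$

*If $V$ is irreducible, then $\|R_B^{-1}\|\ge\sqrt n$ holds for every basis $B$ at which no single exchange increases $\|R_B^{-1}\|$.*

*Proof.* Let $V$ be irreducible, and let $B$ be such a basis. Take $\theta_i=\|R_B^{-1}\|^{-2}$ for all $i$. Then $H_B$ is positive semidefinite and singular, and $H_{B'}$ is positive semidefinite for every neighbor. Lemma 4.1 gives $n\|R_B^{-1}\|^{-2}\le1$. Choosing a global maximizer shows that $\chi^2\ge n$.

In general we may assume $q\ge2$, since $\chi\ge1$. The part $V_S$ of $V$ on a largest aggregate $S$ is an irreducible subspace of $\mathbb R^S$. The bases of $V$ are the unions of bases of its parts. Hence $\chi(V)^2\ge\chi(V_S)^2\ge q$. ∎

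An *averaging* restriction has the rows $|S|^{-1/2}\mathbf 1_S^\top$, where $S$ runs through a partition of the indices. Its bases pick one index from each $S$, so $\chi^2=q$. Theorem 4.2 is therefore sharp for every $q$.

**Corollary 4.3.**

1. *If $(R,\kappa)$ is reliable, then $q<1/(1-\kappa^2)$. In particular, for $\kappa\le1/\sqrt2$ the space $V$ must be a coordinate subspace.*
2. *Among all $m\times n$ restrictions without a zero column, the least threshold is $\sqrt{1-1/\lceil n/m\rceil}$. Averaging over sets of nearly equal size attains it.*

*Proof.* Part 1 combines Corollary 3.4 and Theorem 4.2, noting that $q=1$ means that $\Pi$ is diagonal. In part 2, every aggregate carries at least one dimension of $V$. So there are at most $m$ aggregates, and $q\ge\lceil n/m\rceil$. Averaging over a balanced partition has $\chi^2=q=\lceil n/m\rceil$. ∎

For separable $\phi$, the problem defining $s^c$ decouples over the aggregates. Thus the inexpensive test (3) is reliable only when the exact coarse step itself splits into problems with fewer than $1/(1-\kappa^2)$ fine variables each.

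Averaging is not the only extremal choice. A matroid is *series-parallel* if it is the cycle matroid of a graph obtained from two parallel edges by repeatedly doubling or subdividing an edge. Rescaling the variables changes neither the aggregates nor the column matroid of $R$.

**Theorem 4.4.** *Let $V$ be irreducible, so that $\chi(DV)^2\ge n$ for every positive diagonal $D$. Equality holds for some $D$ if and only if the column matroid of $R$ is series-parallel. In that case $D$ is unique up to a scalar factor, and every basis of $DV$ attains the maximum in (5).*

The existence of the scaling for series-parallel graphs is due to Nesterenko [19, Theorem 3.1], who gives it explicitly. Appendix A proves the whole theorem, including a short independent proof of existence.

## 5. Global convergence

We now show that $\kappa_*$ is also the threshold for convergence. In this section $\phi$ is separable.

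### 5.1. Coarse Cauchy points

In the stalling example of Corollary 3.4, the vector $\Pi s$ is an ascent direction. We replace it as follows. Let $[0,s]$ be the box of all $u$ with each $u_j$ between $0$ and $s_j$. Define $\hat s$ as the Euclidean projection of $s$ onto $V\cap[0,s]$. It depends only on $s$ and $R$.

For averaging, $\hat s$ is explicit. On each aggregate it equals the entry of $s$ of least modulus if all entries there have the same sign, and it is zero otherwise. Restrictions by minima of this kind are familiar from monotone multigrid [13].

**Lemma 5.1.** *Every $u\in[0,s]$ satisfies $\psi(u)\le-\|u\|^2$. If (3) holds, then $\|\hat s\|\ge\mu\|s\|$.*

*Proof.* Write $\psi=\sum_j\psi_j$ with $\psi_j(0)=0$. From $-s_j\in\partial\psi_j(s_j)$ we get $\psi_j(s_j)\le-s_j^2$. For $u_j=\alpha s_j$ with $\alpha\in[0,1]$, convexity gives $\psi_j(u_j)\le-\alpha s_j^2\le-u_j^2$.

Next consider the auxiliary problem with smooth part $\frac1{2t}\|\cdot-s\|^2$ and with the indicator function of $[0,s]$ as nonsmooth part. Its fine and coarse steps at the origin are $s$ and $\hat s$. Theorem 3.2 gives the second claim. ∎

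*Remark 2.* The condition $\hat s\ne0$ is the best possible certificate based on $s$ alone. If it holds, then $\Psi(\hat s)<0$, so $s^c\ne0$ for every separable problem with fine step $s$. If it fails, the auxiliary problem has the same fine step and a zero coarse step.

### 5.2. A two-level method

The following scheme chooses its level as in [2] and leaves the subproblem solver open. We allow any smooth model $f_k$ on the chosen space that satisfies

$$|f_k(u)-f(x_k)-\langle\nabla f(x_k),u\rangle|\le\tfrac M2\|u\|^2\tag{13}$$

with a fixed $M\ge0$. Up to additive constants, this includes Taylor models and first-order coherent coarse models with bounded Hessians.

**Algorithm 1 (two-level proximal trust-region method).**

**Require:** $x_0\in\operatorname{dom}\phi$, $\Delta_0>0$, $\kappa_{\rm fcd}\in(0,1]$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. For $k=0,1,\dots$:

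1. **Model choice.** Compute the fine step $s_k$ at $x_k$, and stop if it is zero. If (3) holds, set $W_k=V$ and $d_k=\hat s_k$. Otherwise set $W_k=\mathbb R^n$ and $d_k=s_k$. Let $F_k(u):=f_k(u)+\phi(x_k+u)$ on $W_k$.
2. **Step computation.** Let $\alpha_k:=\min\{(1+tM)^{-1},\Delta_k/\|d_k\|\}$. Find $u_k\in W_k$ with $\|u_k\|\le\Delta_k$ and
$$\mathrm{pred}_k:=F_k(0)-F_k(u_k)\ge\kappa_{\rm fcd}\big(F_k(0)-F_k(\alpha_kd_k)\big).$$
3. **Acceptance.** Let $\rho_k:=(F(x_k)-F(x_k+u_k))/\mathrm{pred}_k$, with $\rho_k:=0$ if $\mathrm{pred}_k=0$. Set $x_{k+1}=x_k+u_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
4. **Radius update.** Choose $\Delta_{k+1}/\Delta_k$ in $[\gamma_1,\gamma_2]$ if $\rho_k<\eta_1$, in $[\gamma_2,1]$ if $\eta_1\le\rho_k<\eta_2$, and in $[1,\gamma_3]$ otherwise.

The choice $u_k=\alpha_kd_k$ is always allowed, so one fine proximal evaluation per iteration suffices. Given Lemma 5.1, the analysis follows the usual trust-region pattern [3, 14].

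**Theorem 5.2.** *Let $\kappa>\kappa_*$ and $\epsilon\in(0,1]$. Algorithm 1 reaches $h_k\le\epsilon$ within $O((\mu\epsilon)^{-2})$ iterations. The constant depends only on $L$, $M$, $t$, $F(x_0)-\inf F$ and the scalar parameters listed in the algorithm. Unless the method stops at a stationary point, $h_k\to0$.*

*Proof.* By Lemma 5.1, convexity of $\psi$, (13) and $\alpha_ktM\le1$,

$$F_k(0)-F_k(\alpha_kd_k)\ge\frac{\alpha_k}t\|d_k\|^2-\frac M2\alpha_k^2\|d_k\|^2\ge\frac{\alpha_k}{2t}\|d_k\|^2 .$$

On either level, $\|d_k\|\ge\mu th_k$. With $C:=L+M+1/t$, it follows that

$$\mathrm{pred}_k\ge\tfrac12\kappa_{\rm fcd}\,\mu h_k\min\{\mu h_k/C,\ \Delta_k\}.\tag{14}$$

The actual and predicted reductions differ by at most $\frac12C\Delta_k^2$. Hence $\rho_k\ge\eta_2$ whenever $\Delta_k\le c_0\mu h_k$, where $c_0:=\kappa_{\rm fcd}(1-\eta_2)/C$. Until $h_k\le\epsilon$ first occurs, we thus have

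$$\Delta_k\ge\underline\Delta:=\min\{\Delta_0,\gamma_1c_0\mu\epsilon\}.$$

By (14), each accepted step in this period lowers $F$ by at least $\frac12\eta_1\kappa_{\rm fcd}\mu\epsilon\underline\Delta$. So the number $k_a$ of accepted steps is $O((\mu\epsilon)^{-2})$. The number $k_r$ of rejected steps satisfies $\underline\Delta\le\Delta_0\gamma_3^{k_a}\gamma_2^{k_r}$ and obeys a bound of the same order.

Restarting this argument at any index gives $\liminf h_k=0$. By (14) and the lower bound on $F$, the accepted steps with $h_k>\epsilon$ have finite total length. Since $h$ is Lipschitz in $x$, the sequence $h_k$ can pass from above $2\epsilon$ to at most $\epsilon$ only finitely often. Therefore $\limsup h_k\le2\epsilon$ for every $\epsilon$. ∎

The converse does not depend on the coarse solver or on the number of levels below $V$. In particular, it applies to Algorithm 1 and to the method of [2] when run with (3).

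**Theorem 5.3.** *Let $\kappa\le\kappa_*$. Consider any method that never increases $F$ and takes a step in $V$ whenever (3) holds. There are a problem of the form (8) and a nonstationary point $\bar x$ that the method never leaves. If $\kappa<\kappa_*$, then $h_k\ge\epsilon_c$ for all $k$ and all starting points near $\bar x$.*

*Proof.* The proof of Corollary 3.4 supplies a problem (8) and a point $\bar x$ with $s^c=0$ and $\|Rs\|=\kappa_*\|s\|>t\epsilon_c$. The test holds at $\bar x$, which is the unique minimizer of $F$ on $\bar x+V$. This proves the first claim.

If $\kappa<\kappa_*$, then by continuity (3) holds on a ball $U$ around $\bar x$. In particular, $h\ge\epsilon_c$ on $U$. The proof of Proposition 3.3 provides a subgradient $g\in\partial F(\bar x)\cap V^\perp$. For $x\in x_0+V$ with $F(x)\le F(x_0)$, strong convexity gives

$$\tfrac1{2t}\|x-\bar x\|^2\le F(x)-F(\bar x)-\langle g,x-\bar x\rangle\le F(x_0)-F(\bar x)-\langle g,x_0-\bar x\rangle .$$

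The right-hand side tends to zero as $x_0\to\bar x$. So for $x_0$ near $\bar x$, all such $x$ lie in $U$. By induction, every iterate lies in $U\cap(x_0+V)$. ∎

*Remark 3.* The proof of Theorem 5.2 uses (3) only to obtain $\|\hat s\|\ge\mu\|s\|$. If this inequality is adopted as the test, the theorem holds for every $R$ and every chosen $\mu\in(0,1]$. One may then select any level of a hierarchy that passes the test, and the bound does not depend on the number of levels.

## 6. Examples

We evaluate the theory in closed form for two common types of restriction.

### 6.1. Averaging

The Burgers experiment in [2] uses pairwise averaging and $\kappa=0.6$. Here $q=2$ and $\kappa_*=1/\sqrt2\approx0.707$, so the pair is not reliable. Two variables suffice to see this. Let

$$R=\tfrac1{\sqrt2}(1\ \ 1),\qquad F(x)=\tfrac12(x_1-\tfrac32)^2+\tfrac12x_2^2+|x_1|+|x_2|.$$

At $x=0$ we have $s=(t/2,0)$ for every $t>0$. So (3) holds with $\kappa=0.6$ and $\epsilon_c=0.1$. However, $F(c,c)-F(0)=c^2-\frac32c+2|c|>0$ for all $c\ne0$. The method stays at the origin, while the minimizer is $(\frac12,0)$. This is a worst-case statement and does not conflict with the convergence observed in [2].

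Raising the parameter to $\kappa=0.8$ makes the test reliable, with $\mu=0.2$. For averaging over $2\times2$ and $2\times2\times2$ cells, the thresholds are $\sqrt{3/4}\approx0.866$ and $\sqrt{7/8}\approx0.935$.

### 6.2. Interpolation

Let $V$ be the range of linear or multilinear interpolation between nested grids, and let the rows of $R$ be an orthonormal basis of $V$. The coarse nodes form a basis whose tableau contains the interpolation weights. Its exchange graph is connected whenever the stencils link the whole grid. Then $q=n$, and Theorem 4.2 gives $\kappa_*\ge\sqrt{1-1/n}$.

On a one-dimensional grid with $8191$ interior nodes, this already exceeds $0.9999$. The bound persists under any change of the nonzero interpolation weights. It also persists in any diagonal metric, such as that of a lumped mass matrix.

## 7. Conclusion

For separable nonsmooth terms, the restricted proximal gradient step certifies coarse progress exactly when $\kappa>\sqrt{1-\chi^{-2}}$. The same number separates guaranteed convergence from possible stalling. The sharp inequality $\chi^2\ge q$ shows that a mesh-independent parameter requires bounded aggregates and that averaging is optimal. Testing $\hat s$ instead of $Rs$ removes the threshold without a further evaluation of $\operatorname{Prox}_{t\phi}$.

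Theorem 4.2 also shows that, in the irreducible case, improving exchanges always lead to a basis with $\|R_B^{-1}\|\ge\sqrt n$. We do not know whether polynomially many exchanges suffice.

## References

1. A. Ang, H. De Sterck and S. Vavasis, MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization, *SIAM J. Optim.* 34 (2024).
2. R. Baraldi, M. Hintermüller and Q. Wang, A multilevel proximal trust-region method for nonsmooth optimization with applications, arXiv:2512.00538 (2025).
3. R. J. Baraldi and D. P. Kouri, A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations, *Math. Program.* 201 (2023).
4. A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.
5. A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139 (1990).
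6. T. H. Brylawski, A combinatorial model for series-parallel networks, *Trans. Amer. Math. Soc.* 154 (1971).
7. P. Camion, Modules unimodulaires, *J. Combin. Theory* 4 (1968).
8. D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, *Proc. STOC* (2020).
9. I. I. Dikin, On the speed of an iterative process, *Upravlyaemye Sistemy* 12 (1974).
10. F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616 (2021).
11. R. M. Foster, The average impedance of an electrical network, in *Reissner Anniversary Volume*, 1949.
12. S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, A theory of pseudoskeleton approximations, *Linear Algebra Appl.* 261 (1997).
13. C. Gräser and R. Kornhuber, Multigrid methods for obstacle problems, *J. Comput. Math.* 27 (2009).
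14. S. Gratton, A. Sartenaer and Ph. L. Toint, Recursive trust-region methods for multiscale nonlinear optimization, *SIAM J. Optim.* 19 (2008).
15. F. Guerra and T. Valkonen, Multigrid methods for total variation, arXiv:2502.18659 (2025).
16. D. S. Hochbaum and J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990).
17. G. Lauga, E. Riccietti, N. Pustelnik and P. Gonçalves, IML FISTA: A multilevel framework for inexact and inertial forward-backward, arXiv:2304.13329 (2023).
18. M. Lemos and J. Oxley, A sharp bound on the size of a connected matroid, *Trans. Amer. Math. Soc.* 353 (2001).
19. Y. Nesterenko, About subspaces the most deviating from the coordinate ones, arXiv:2511.02387 (2025).
20. D. P. O'Leary, On bounds for scaled projections and pseudoinverses, *Linear Algebra Appl.* 132 (1990).
21. J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.
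22. P. Parpas, A multilevel proximal gradient algorithm for a class of composite optimization problems, *SIAM J. Sci. Comput.* 39 (2017).
23. R. Sengupta and M. Pautov, On the submatrices with the best-bounded inverses, arXiv:2604.05944 (2026).
24. G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112 (1989).
25. M. J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Oper. Res.* 38 (1990).
26. S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996).

## Appendix A. Proofs for the equality cases

Let $M(V)$ be the matroid whose bases are the bases of $V$. By Lemma 2.3, it is connected exactly when $V$ is irreducible. We use the following classical theorem [6, 21]: *a connected matroid with at least two elements is series-parallel if and only if it has no minor isomorphic to $U_{2,4}$ or $M(K_4)$.*

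Call positive weights $\theta$ *admissible* for $V$ if all the forms $H_B$ are positive semidefinite.

**Lemma A.1.** *Let $V$ be irreducible and $\theta$ admissible. Then $\sum_i\theta_i\le1$. If equality holds, then every $H_B$ is singular and $M(V)$ is series-parallel.*

*Proof.* Let $\lambda\ge1$ be the largest number for which $\lambda\theta$ is admissible. For these weights some $H_B$ is singular, so Lemma 4.1 gives $\lambda\sum_i\theta_i\le1$.

Suppose $\sum_i\theta_i=1$, so that $\lambda=1$. Any two bases are linked by single exchanges. By part 3 of Lemma 4.1, every $H_B$ is therefore singular. By part 1, every tableau can be made nonnegative by changing the signs of rows and columns.

This property passes to minors. Indeed, every minor arises by contracting an independent set $X$ and deleting a coindependent set $Y$. It is represented by imposing $z_X=0$ on $V$ and then dropping the coordinates in $X\cup Y$. Its tableau at a basis $B_0$ is a submatrix of $A^{B_0\cup X}$. It remains to exclude the two minors.

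For $U_{2,4}$, after sign changes and possibly a row swap, a tableau is $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ with positive entries and $ad>bc$. The exchange at the entry $a$ produces

$$\frac1a\begin{pmatrix}1&-b\\c&ad-bc\end{pmatrix}.$$

The product of these four entries is negative, and sign changes of rows and columns preserve it. This is a contradiction.

For $M(K_4)$, take the three edges at one vertex as the basis. In a suitable order, the $3\times3$ tableau has zero diagonal and nonzero entries elsewhere. It is singular, because the other three edges form a circuit. But a nonnegative matrix with this pattern has determinant $a_{12}a_{23}a_{31}+a_{13}a_{21}a_{32}>0$. This is again a contradiction. ∎

**Lemma A.2.** *Let $M(V)$ be series-parallel, and let $\theta$ be positive with $\sum_i\theta_i=1$. Up to a scalar factor, there is exactly one positive diagonal $D$ for which $\theta$ is admissible for $DV$.*

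*Proof.* We use induction on $n$. For $n=2$, the space $DV$ is spanned by a vector $(v_1,v_2)$ with nonzero entries. Admissibility means $\min\{v_1^2,v_2^2\}\ge\theta_1v_1^2+\theta_2v_2^2$, which is equivalent to $|v_1|=|v_2|$.

Let $n\ge3$ and $\Theta:=\operatorname{diag}(\theta)$. By (4), admissibility for $V$ is equivalent to

$$\big\|\Theta_N^{1/2}A^B(I-\Theta_B)^{-1/2}\big\|\le1\quad\text{for all bases }B.\tag{15}$$

Put $\Omega:=(\Theta(I-\Theta))^{1/2}$ and $V^*:=\Omega^{-1}V^\perp$. The bases of $V^*$ are the complements $N$, with tableaux $-\Omega_B^{-1}(A^B)^\top\Omega_N$. So the matrices in (15) for $V^*$ are the negative transposes of those for $V$. Hence $\theta$ is admissible for $V$ if and only if it is admissible for $V^*$.

Moreover, $(DV)^*=D^{-1}V^*$, and matroid duality exchanges series and parallel extensions. We may therefore assume that $M(V)$ is a parallel extension of a smaller series-parallel matroid, with parallel elements $n-1$ and $n$.

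On $DV$ we then have $z_n=c\,z_{n-1}$, where $c$ is a fixed nonzero multiple of $D_{nn}/D_{n-1,n-1}$. Let $D'V'$ be obtained from $DV$ by dropping the last coordinate. Its bases are bases of $DV$. So if $\theta$ is admissible for $DV$, then

$$(\theta_1,\dots,\theta_{n-2},\ \theta_{n-1}+c^2\theta_n)$$

is admissible for $D'V'$. Lemma A.1 gives $c^2\le1$. Exchanging the roles of the two parallel elements gives $c^2\ge1$.

Thus $|c|=1$ is necessary, and this fixes the ratio $D_{nn}/D_{n-1,n-1}$. The bases of $DV$ are those of $D'V'$, possibly with $n-1$ replaced by $n$. So when $|c|=1$, the weights $\theta$ are admissible for $DV$ if and only if $(\theta_1,\dots,\theta_{n-2},\theta_{n-1}+\theta_n)$ is admissible for $D'V'$. By the induction hypothesis, this holds for exactly one $D'$ up to a scalar factor. ∎

*Proof of Theorem 4.4.* By Theorem 4.2, the equality $\chi(DV)^2=n$ holds exactly when the weights $\theta_i=1/n$ are admissible for $DV$. Lemma A.1 shows that the matroid must then be series-parallel and that every basis attains the maximum. Lemma A.2 gives the existence and uniqueness of $D$. ∎
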